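\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\Alg}{\ensuremath{\mathsf{MultiRef}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bern}{\mathrm{Bern}}
\DeclareMathOperator{\poly}{poly}

\title{Near-Minimax Regret for Markov Decision Processes\\ under Fully Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under fully bandit feedback, an agent runs a policy in an episodic Markov Decision Process (MDP) and sees nothing except the total reward. For horizon $H$, $k$ states per stage, $A$ actions and $T$ episodes, Zhuo, Gupta and Nagarajan proved that the optimal regret lies between roughly $A^{H/2}\sqrt T$ and $(Ak)^H\sqrt T$. We close this exponential gap. For all $H,k,A\ge2$ and all $T$, the minimax regret equals
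\[
\min\Big\{T,\ A\sqrt{\beta^{H-2}\,T}\Big\},\qquad\text{where}\quad \beta=\frac{(k-1)A^2}{k+A-2},
\]
up to a factor polynomial in $H$, $k$ and $\log A$. The upper bound is attained by a polynomial-time algorithm. For ordered MDPs with $H\ge 2k$, we show that the minimax regret is $\min\{T,(H/k)^{k}\sqrt{A^{k-1}T}\}$ up to a factor $2^{O(k)}\poly(H,\log A)$. For the $k$-item prophet inequality and sequential posted pricing, we reduce the dependence on the support size from $A^{k-1/2}$ to $\widetilde O(\sqrt A)$.
\end{abstract}

\section{Introduction}

In episodic reinforcement learning, an agent repeatedly runs a policy in an unknown Markov Decision Process (MDP) and tries to earn nearly as much as the best policy would. How well it can do depends on what it sees. If the visited states are revealed, the regret is polynomial in the size of the MDP \citep{AOM17}. This remains true when the individual rewards are replaced by their sum \citep{EMM21}.

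\citet{ZGN26} introduced the \emph{fully bandit} model, in which the states are hidden too, so that an episode returns a single number. For horizon $H$, width $k$, $A$ actions and $T$ episodes, their main theorem is an algorithm with regret
\begin{equation}\label{eq:old}
O\Big(H^2(Ak)^H\sqrt{HkAT\log T}\Big).
\end{equation}
They also prove a lower bound of $\Omega(\min\{T,\sqrt{A^HT}\})$. So the regret grows exponentially with the horizon, but the cost of one more stage could be any factor between $\sqrt A$ and $Ak$.

In this paper we determine that factor for every $k$ and $A$. Define
\begin{equation}\label{eq:beta}
\beta=\frac{(k-1)A^2}{k+A-2}\qquad\text{and}\qquad \Lambda=kA^2\beta^{H-2}.
\end{equation}
We show that the factor is $\sqrt\beta$, and that the problem is about as hard as a multi-armed bandit with $\Lambda$ arms. The base $\beta$ equals $A$ when $k=2$ and increases to $A^2$ as $k\to\infty$. It is always within a factor of two of $A\min\{k-1,A\}$.

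We prove the following results.
\begin{enumerate}
\item \emph{(Episodic MDPs)} There is a polynomial-time algorithm with regret $\poly(H,k,\log A)\sqrt{\Lambda T}$ (Theorem~\ref{thm:main}). Since $\beta<A^2$, this removes the factor $k^H$ from \eqref{eq:old}. Since $\beta<Ak$, the exponential term is also less than the square root of the one in \eqref{eq:old}. The bound has no $\log T$ factor.

\item \emph{(Matching Lower Bound)} For all values of the parameters, every algorithm has regret $\Omega(\min\{T,\sqrt{\Lambda T}\})$ (Theorem~\ref{thm:lb}). For each $k\ge3$ this exceeds the earlier lower bound by a factor exponential in $H$. For $k>AH$ it is $\Omega(\min\{T,A^{H-1}\sqrt{kT}\})$.

\item \emph{(Ordered MDPs)} When transitions never increase the level, the same algorithm with another sampling rule has regret about $(2eH/k)^{k}\sqrt{A^{k-1}T}$ (Theorem~\ref{thm:ordered}). The bound of \citet{ZGN26} is about $(2eH^2A/k)^k\sqrt T$.

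\item \emph{(Lower Bound for Ordered MDPs)} Regret $\Omega(\min\{T,(H/(14k))^{k-2}\sqrt{A^{k-1}T}\})$ is unavoidable (Theorem~\ref{thm:lb-ordered}). The exponent of $H$ is twice that of the earlier lower bound, and the exponent of $A$ matches our upper bound.

\item \emph{(Applications)} For the $k$-item prophet inequality and sequential posted pricing, our regret depends on the support size as $\widetilde O(\sqrt A)$ for every $k$.
\end{enumerate}
We do not determine the polynomial factors in $H$ and $k$. For ordered MDPs, a factor $2^{O(k)}$ also remains between the two bounds.

\subsection{Related Work}

The closest work is that of \citet{ZGN26}, whose bounds are, to our knowledge, the best previously known in this model. We take from them the model, the class of ordered MDPs with its applications, and the outline of the algorithm. That outline is to keep active actions at every state, explore the early stages at random, and eliminate actions backwards with state-dependent thresholds. It extends the algorithm of \citet{GKSW24} for the single-item prophet inequality. Single-item posted pricing under bandit feedback was treated by \citet{SW24}.

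Other work on aggregate rewards lets the agent see the trajectory \citep{EMM21,CKKM21,CPBJ21}. Recent near-optimal bounds for prophet inequalities and related problems likewise use more feedback than is available here \citep{HG26,ZN26}. The preprint \citet[Theorem C.5]{Local26} does consider agents that see only the return. It proves an $\Omega(R^{-2H})$ bound on the number of episodes for agents confined to a neighborhood of radius $R$ around a reference policy. Our lower bounds allow the agent to play any policy.

Several of our tools are known. Learning a policy backwards from a fixed exploration distribution is the method of \citet{BKNS03}, and it is analyzed with the performance difference identity of \citet{KL02}. Our estimator is a form of \emph{precision sampling} \citep{AKO11}; a version based on a median of maxima appears in \citet{BCFN22}. Varying the confidence level across phases to avoid $\log T$ follows \citet{AO10}. The change of measure in the lower bounds is that of \citet{ACFS02}. What is new here is the use of the \emph{second moment} of visitation probabilities, the inequalities that control it (Lemmas~\ref{lem:cover} and~\ref{lem:cover-ordered}), and the hard instances.

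\section{Problem Formulation}\label{sec:model}

An MDP has $H\ge2$ stages, width $k\ge2$, and action set $[A]$ with $A\ge2$. A state is a pair $(l,i)$ of a level $l\in[k]$ and a stage $i\in[H]$. Each episode starts at a fixed state $x_0$ in stage~$1$. We write $\X_1=\{x_0\}$, $\X_i=[k]\times\{i\}$ for $i\ge2$, and $\X=\bigcup_i\X_i$. Action $a$ at $x\in\X_i$ yields a non-negative random reward and, if $i<H$, leads to $z\in\X_{i+1}$ with probability $p(z\mid x,a)$. The total reward of an episode always lies in $[0,1]$. We write $x\prec y$ if $y$ lies in a later stage than $x$, and $x\preceq y$ if $x\prec y$ or $x=y$.

A policy $\pi$ assigns an action $\pi_x$ to each state. A randomized policy is a distribution over policies. Let $V_x(\pi)$ be the expected reward of $\pi$ from $x$ onwards. Let $V_x(a,\pi)$ be the same quantity when the action at $x$ is replaced by $a$; it depends on $\pi$ only in later stages. We fix a policy $\pi^*$ that maximizes $V_x$ at all states simultaneously, and put $V=V_{x_0}$ and $\opt=V(\pi^*)$.

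For $x\preceq y$, the \emph{visitation probability} $Q^\pi(x,y)$ is the probability that $\pi$ visits $y$ when started at $x$. Unrolling the Bellman equation gives the performance difference identity \citep{KL02}: for all policies $\pi,\pi'$ and all states $x$,
\begin{equation}\label{eq:pd}
V_x(\pi)-V_x(\pi')=\sum_{y\succeq x}Q^\pi(x,y)\,\big[V_y(\pi_y,\pi')-V_y(\pi')\big].
\end{equation}

\paragraph{Bandit learning setting.}
The agent knows $H,k,A$ and $T$, but neither the transitions nor the rewards. In episode $t\in[T]$ it selects a policy $\pi^t$, possibly at random, and observes only the total reward of one run of $\pi^t$. Its regret is
\[
\mathcal R(T)=\E\sum_{t=1}^T\big(\opt-V(\pi^t)\big).
\]
Note that $\mathcal R(T)\le T$ for every algorithm.

\section{Algorithm for MDPs with Bandit Feedback}\label{sec:alg}

The main result of the paper is the following, with $\Lambda$ as in \eqref{eq:beta}.

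\begin{theorem}\label{thm:main}
Under fully bandit feedback, there is an algorithm whose regret on every MDP is
\[
O\Big(H^{5/2}k^{3/2}\log^{3/2}(HkA)\cdot\sqrt{\Lambda T}\Big).
\]
Its memory and its running time per episode are $\poly(H,k,A,\log T)$.
\end{theorem}

To see where $\beta$ comes from, suppose we compare two actions whose values at a state $x$ differ by $\Delta$, and we use a random policy $\eta$ in the earlier stages. The total reward then changes by $X\Delta$, where $X=Q^\eta(x_0,x)$. If $\eta$ is redrawn in every episode, the signal is $\E[X]\Delta$. Since $\E[X]$ can be as small as $A^{-(H-1)}$, this approach leads to regret about $A^H\sqrt T$, even when $k=2$.

It is better to keep $\eta$ fixed for a while. If $X$ equals $u$ with probability $q$ and is zero otherwise, we can try $1/q$ policies for $1/(u\Delta)^2$ episodes each. The total is $1/(\E[X^2]\Delta^2)$ episodes, so the second moment is what matters. Our proof therefore has two parts. One is an estimator that achieves this cost without knowing the distribution of $X$. The other is a proof that $\E[X^2]$ loses at most a factor $\beta$ per stage, relative to the best way of reaching $x$.

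As in \citet{ZGN26}, the algorithm works in phases and keeps a nonempty \emph{active set} $A_x\subseteq[A]$ at each state. A policy $\pi$ is \emph{active} if $\pi_x\in A_x$ for all $x$. Only active policies are played, and each phase halves our bound on their suboptimality.

\subsection{Explore at Many Precisions, then Refine}

We first describe a single phase, which we call \Alg.

\paragraph{Sampling actions.}
A \emph{sampling rule} specifies, for any active sets, a random active policy $\eta$ whose actions are independent across states. For $x\preceq y$, put
\[
\sigma(x,y)=\sqrt{\E_\eta\big[Q^\eta(x,y)^2\big]}\qquad\text{and}\qquad \sigma_x=\sigma(x_0,x).
\]
Known numbers $\Gamma(x,y)\ge0$, with $\Gamma(x,x)=1$, are \emph{coverage constants} for the rule if
\begin{equation}\label{eq:cover}
Q^\pi(x,y)\le\Gamma(x,y)\,\sigma(x,y)
\end{equation}
for all MDPs under consideration, all active sets, all active $\pi$ and all $x\preceq y$. Given such constants, define
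\begin{equation}\label{eq:CG}
C_x=\sum_{y\succeq x}\Gamma(x,y)\ge1\qquad\text{and}\qquad G=\Big\lceil\sum_{x\in\X}\Gamma(x_0,x)\,C_x\Big\rceil .
\end{equation}

\paragraph{Learning.}
Algorithm~\ref{alg:phase} builds a policy $\hpi$ from the last stage to the first. At stage $i$ it draws a list of exploration policies, and gives the $j$th one a number of episodes proportional to $1/j$. Thus a few policies are evaluated precisely and many are evaluated roughly. The noise in the $j$th evaluation is of order $\epsilon\sqrt j$, so we divide by $\sqrt j$ and keep the largest result. This gives a score $D_x(a)$ for each action, and actions with large scores are removed.

\begin{algorithm}[ht]
\caption{One phase (\Alg)}\label{alg:phase}
\begin{algorithmic}[1]
\State \textbf{Input:} active sets $\{A_x\}$, accuracy $\epsilon\in(0,1/G]$, confidence $\delta\in(0,1)$.
\State Let $J=4G^2$, $L=\ln(100AG^2)$, and $n_j=\lceil 12AL/(j\epsilon^2)\rceil$ for $j\in[J]$.
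\State Let $M$ be the least odd integer that is at least $50\ln(kH/\delta)$.
\For{$i=H,H-1,\dots,1$}
  \For{$m=1,\dots,M$}
    \For{$j=1,\dots,J$}
      \State Draw a fresh policy $\eta^j$ from the sampling rule.
      \For{$t=1,\dots,n_j$}
        \State Draw $u_{t,x}$ uniformly from $A_x$, independently for each $x\in\X_i$.
        \State Play $\eta^j$ before stage $i$, $u_t$ in stage $i$, and $\hpi$ after it. Observe the reward $Y_t$.
      \EndFor
      \State $\hat\Phi^j_x(a)\gets\frac{|A_x|}{n_j}\sum_t Y_t\,\one\{u_{t,x}=a\}$ for all $x\in\X_i$, $a\in A_x$.
    \EndFor
    \State $D^m_x(a)\gets\max_{j\in[J]}\frac1{\sqrt j}\big(\max_{a'\in A_x}\hat\Phi^j_x(a')-\hat\Phi^j_x(a)\big)$ for all $x\in\X_i$, $a\in A_x$.
  \EndFor
  \For{$x\in\X_i$}
    \State $D_x(a)\gets$ the median of $D^1_x(a),\dots,D^M_x(a)$, for all $a\in A_x$.
    \State $\hpi_x\gets\arg\min_{a\in A_x}D_x(a)$ and $N_x\gets\{\hpi_x\}\cup\{a\in A_x: D_x(a)\le8C_x\epsilon\}$.
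  \EndFor
\EndFor
\State \textbf{Output:} the refined sets $\{N_x\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Uniform exploration.}
For general MDPs we use the \emph{uniform rule}, in which each $\eta_x$ is uniform on $A_x$. To find its coverage constants, let
\[
b(m)=\frac{mA^2}{m+A-1}.
\]
This function is increasing in $m$, and
\begin{equation}\label{eq:b}
2\le A=b(1)\le b(k-1)=\beta,\qquad b(k)\le\tfrac{k}{k-1}\,\beta\le A\beta .
\end{equation}

\begin{lemma}\label{lem:moment}
Let $S_1,\dots,S_n$ be disjoint nonempty finite sets, and let $\xi_z$, for $z\in\bigcup_tS_t$, be independent $\Bern(1/A)$ variables. For every $w:S_1\times\dots\times S_n\to\mathbb R$,
\[
\E\Big[\Big(\sum_{\mathbf z}w(\mathbf z)\prod_{t=1}^n\xi_{z_t}\Big)^2\Big]\ \ge\ \frac{\big(\sum_{\mathbf z}w(\mathbf z)\big)^2}{\prod_{t=1}^n b(|S_t|)} .
\]
\end{lemma}
\begin{proof}
Let $U_t$ be the average of $\xi_z$ over $z\in S_t$. If $|S_t|=m$ and $z\in S_t$, then
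\begin{equation}\label{eq:U}
\E[\xi_zU_t]=\frac1m\Big(\frac1A+\frac{m-1}{A^2}\Big)=\frac1{b(m)},\qquad\text{and hence}\qquad \E[U_t^2]=\frac1{b(m)}.
\end{equation}
Put $U=\prod_tU_t$, $P=\prod_tb(|S_t|)$ and $Z=\sum_{\mathbf z}w(\mathbf z)\prod_t\xi_{z_t}$. By independence, $\E[ZU]=\sum_{\mathbf z}w(\mathbf z)/P$ and $\E[U^2]=1/P$. The claim is the Cauchy--Schwarz inequality $\E[Z^2]\ge\E[ZU]^2/\E[U^2]$.
\end{proof}

Applied to all paths from $x$ to $y$, this lemma would lose a factor $b(k)$ per stage. The next lemma improves this to $b(k-1)$, which is needed to match the lower bound. The idea is to discard the least useful state in each stage. If that state still has a good chance of leading to $y$, then so does every state in its stage, and the earlier stages need no exploration.

\begin{lemma}\label{lem:cover}
The uniform rule has coverage constants $\Gamma(x,y)=5\sqrt{A\beta^{d-1}}$, where $y$ lies $d\ge1$ stages after $x$.
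\end{lemma}
\begin{proof}
Fix an active policy $\pi$. Let $\Z_0=\{x\}$, and for $1\le t<d$ let $\Z_t$ consist of the $k$ states that lie $t$ stages after $x$. Put
\[
\mu_t=\min_{z\in\Z_t}Q^\pi(z,y)\quad(0\le t<d),\qquad \mu_d=0 .
\]
For $z\in\Z_t$ with $t<d-1$, the number $Q^\pi(z,y)$ is an average of $Q^\pi(\cdot,y)$ over $\Z_{t+1}$. Therefore $Q^\pi(x,y)=\mu_0\ge\mu_1\ge\dots\ge\mu_d=0$. For each $1\le t<d$, \emph{mark} one state of $\Z_t$ that attains $\mu_t$.

For $z\in\Z_t$, let $W(z)$ be the probability that $\pi$, started at $z$, reaches $y$ without visiting a marked state after $z$. A run whose first marked state after $z$ lies in $\Z_s$ goes on to reach $y$ with probability $\mu_s\le\mu_{t+1}$. So $Q^\pi(z,y)\le W(z)+\mu_{t+1}$, which gives
\begin{equation}\label{eq:W}
W(z)\ge\mu_t-\mu_{t+1}\qquad\text{for all }0\le t<d\text{ and }z\in\Z_t.
\end{equation}

Since $\Pr[\eta_z=\pi_z]\ge1/A$, we can define $\Bern(1/A)$ variables $\xi_z\le\one\{\eta_z=\pi_z\}$ so that the pairs $(\eta_z,\xi_z)$ are independent across states. Fix $0\le t<d$. Let $S_t=\Z_t$, and for $t<s<d$ let $S_s$ consist of the $k-1$ unmarked states of $\Z_s$. Condition on the actions of $\eta$ in the stages before $\Z_t$. This fixes the probability distribution $\nu=Q^\eta(x,\cdot)$ on $\Z_t$. For $\mathbf z=(z_t,\dots,z_{d-1})\in S_t\times\dots\times S_{d-1}$, set $z_d=y$ and
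\[
w(\mathbf z)=\nu(z_t)\prod_{s=t}^{d-1}p(z_{s+1}\mid z_s,\pi_{z_s}).
\]
Counting only paths along which $\eta$ agrees with $\pi$, we get $Q^\eta(x,y)\ge\sum_{\mathbf z}w(\mathbf z)\prod_{s=t}^{d-1}\xi_{z_s}$. By \eqref{eq:W},
\[
\sum_{\mathbf z}w(\mathbf z)=\sum_{z\in\Z_t}\nu(z)W(z)\ge\mu_t-\mu_{t+1},
\]
whatever $\nu$ is. Applying Lemma~\ref{lem:moment} and removing the conditioning,
\[
\mu_t-\mu_{t+1}\le\sigma(x,y)\sqrt{b(|\Z_t|)\,\beta^{d-t-1}} .
\]
By \eqref{eq:b}, the quantity under the root equals $A\beta^{d-1}$ for $t=0$ and is at most $A\beta^{d-t}$ for $t\ge1$. Summing over $t$ and using $\beta\ge2$,
\[
Q^\pi(x,y)\le\sigma(x,y)\sqrt{A\beta^{d-1}}\Big(1+\frac1{1-2^{-1/2}}\Big)\le5\sqrt{A\beta^{d-1}}\;\sigma(x,y).\qedhere
\]
\end{proof}

We can now bound the constants in \eqref{eq:CG} for the uniform rule. For $x\in\X_i$ with $i<H$, a geometric sum gives
\[
C_x\le1+\frac{5k\sqrt{A\beta^{H-i-1}}}{1-2^{-1/2}}\le18k\sqrt{A\beta^{H-i-1}} .
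\]
In the last stage $C_x=1$. As $A\le\beta$, we have $C_x\le18k\beta^{(H-i)/2}$ in every stage $i$. Hence
\begin{equation}\label{eq:G}
G\le1+18k\sqrt{A\beta^{H-2}}+\sum_{i=2}^Hk\cdot5\sqrt{A\beta^{i-2}}\cdot18k\beta^{(H-i)/2}\le90Hk^2\sqrt{A\beta^{H-2}} .
\end{equation}

\subsection{Regret Analysis}\label{sec:analysis}

The analysis in this subsection applies to any sampling rule with coverage constants $\Gamma$. The guarantee for one phase is as follows.

\begin{lemma}\label{lem:key}
\Alg{} uses $O(HAL^2\log(kH/\delta)/\epsilon^2)$ episodes. If $\pi^*$ is active at the start, then with probability at least $1-\delta$ both of the following hold.
\begin{enumerate}
\item $\pi^*_x\in N_x$ for every state $x$.
\item Every policy $\pi$ with $\pi_x\in N_x$ for all $x$ satisfies $\opt-V(\pi)\le22G\epsilon$.
\end{enumerate}
\end{lemma}

We begin with the fact behind the weights $1/\sqrt j$.

\begin{lemma}\label{lem:max}
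Let $X_1,\dots,X_J$ be independent copies of a random variable $X$ with $\E[X^2]=\sigma^2$ and $0\le X\le G\sigma$, where $J=4G^2$. Then $S=\max_jX_j/\sqrt j$ lies in $[\sigma/2,2\sigma]$ with probability at least $0.7$.
\end{lemma}
\begin{proof}
The case $\sigma=0$ is trivial, so let $\sigma>0$. By a union bound,
\[
\Pr[S>2\sigma]\le\sum_{j\ge1}\Pr\Big[\frac{X^2}{4\sigma^2}>j\Big]\le\E\Big[\frac{X^2}{4\sigma^2}\Big]=\frac14 .
\]
The variable $Z=4X^2/\sigma^2$ has mean $4$ and lies in $[0,J]$. Thus $\sum_{j=1}^J\Pr[Z\ge j]=\E\lfloor Z\rfloor\ge3$, and
\[
\Pr[S<\sigma/2]=\prod_{j=1}^J\big(1-\Pr[Z\ge j]\big)\le e^{-3}<0.05 .\qedhere
\]
\end{proof}

For $a\in A_x$, define the gap of $a$ under the learned continuation $\hpi$ by
\[
\Delta_x(a)=\max_{a'\in A_x}V_x(a',\hpi)-V_x(a,\hpi)\ge0 .
\]
The next lemma says that the score $D_x(a)$ estimates $\sigma_x\Delta_x(a)$.

\begin{lemma}\label{lem:good}
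With probability at least $1-\delta$, for all $x\in\X$ and $a\in A_x$,
\begin{equation}\label{eq:good}
\tfrac12\sigma_x\Delta_x(a)-\epsilon\ \le\ D_x(a)\ \le\ 2\sigma_x\Delta_x(a)+\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Fix $x\in\X_i$ and condition on everything that happens before stage $i$ is processed. This fixes $\hpi$ in the later stages, and hence $\Delta_x$. Consider one repetition $m$, and let $X_j=Q^{\eta^j}(x_0,x)$.

Given $\eta^j$, the estimate $\hat\Phi^j_x(a)$ is an average of $n_j$ independent, identically distributed variables in $[0,A]$, each with second moment at most $A$. Their mean is the expected total reward given that $u_{t,x}=a$. The actions at the other states are independent of $u_{t,x}$, so this mean is
\[
\Phi^j_x(a)=c_j+X_j\,V_x(a,\hpi),
\]
where $c_j$ does not depend on $a$. Let $\gamma_j=\epsilon\sqrt j/2$, so that $\gamma_j\le\epsilon G\le1$. Bernstein's inequality gives
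\[
\Pr\big[|\hat\Phi^j_x(a)-\Phi^j_x(a)|>\gamma_j\big]\le2\exp\Big(-\frac{n_j\gamma_j^2}{2A+2A\gamma_j/3}\Big)\le2\exp\Big(-\frac{n_j\gamma_j^2}{3A}\Big)\le2e^{-L}.
\]
So, except with probability $2AJe^{-L}=0.08$, for all $j$ and $a$ the difference $\max_{a'}\hat\Phi^j_x(a')-\hat\Phi^j_x(a)$ is within $\epsilon\sqrt j$ of $X_j\Delta_x(a)$. In that case
\[
|D^m_x(a)-S\,\Delta_x(a)|\le\epsilon\quad\text{for all }a\in A_x,\qquad\text{where }S=\max_jX_j/\sqrt j .
\]
Each $\eta^j$ is active, so \eqref{eq:cover} gives $X_j\le\Gamma(x_0,x)\sigma_x\le G\sigma_x$, and Lemma~\ref{lem:max} applies. Hence with probability at least $0.7-0.08>0.6$, the values $D^m_x(a)$ satisfy the bounds in \eqref{eq:good} for all $a\in A_x$.

The $M$ repetitions are independent. By Hoeffding's inequality, more than half of them satisfy these bounds, except with probability $e^{-M/50}\le\delta/(kH)$. Then so do the medians. A union bound over $x$ finishes the proof.
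\end{proof}

Until the end of the proof of Lemma~\ref{lem:key}, we assume that $\pi^*$ is active and that \eqref{eq:good} holds. We next bound the effect at $x$ of the errors made in learning $\hpi$.

\begin{lemma}\label{lem:prop}
For every state $x$,
\[
\sigma_x\big[V_x(\pi^*)-V_x(\hpi)\big]\le4C_x\epsilon\qquad\text{and}\qquad\sigma_x\big[V_x(\pi^*)-V_x(\pi^*_x,\hpi)\big]\le4(C_x-1)\epsilon .
\]
\end{lemma}
\begin{proof}
At each state $y$ some active action has gap zero, so $D_y(\hpi_y)\le\epsilon$ by the upper bound in \eqref{eq:good}. The lower bound then gives $\sigma_y\Delta_y(\hpi_y)\le4\epsilon$.

For $y\succeq x$ we have $Q^\eta(x_0,y)\ge Q^\eta(x_0,x)\,Q^\eta(x,y)$. The two factors depend on disjoint sets of stages, so they are independent, and $\sigma_y\ge\sigma_x\,\sigma(x,y)$. Together with \eqref{eq:cover}, this yields $\sigma_xQ^{\pi^*}(x,y)\le\Gamma(x,y)\sigma_y$. Also $V_y(\pi^*_y,\hpi)-V_y(\hpi)\le\Delta_y(\hpi_y)$, because $\pi^*_y\in A_y$. Therefore
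\begin{equation}\label{eq:term}
\sigma_x\,Q^{\pi^*}(x,y)\big[V_y(\pi^*_y,\hpi)-V_y(\hpi)\big]\le\Gamma(x,y)\,\sigma_y\Delta_y(\hpi_y)\le4\,\Gamma(x,y)\,\epsilon .
\end{equation}
By \eqref{eq:pd}, summing \eqref{eq:term} over $y\succeq x$ gives the first claim, and summing it over $y\succ x$ gives the second.
\end{proof}

\begin{lemma}\label{lem:keep}
For every state $x$, we have $\pi^*_x\in N_x$.
\end{lemma}
\begin{proof}
Since $V_x(a,\hpi)\le V_x(\pi^*)$ for all $a$, we have $\Delta_x(\pi^*_x)\le V_x(\pi^*)-V_x(\pi^*_x,\hpi)$. By \eqref{eq:good} and Lemma~\ref{lem:prop}, $D_x(\pi^*_x)\le8(C_x-1)\epsilon+\epsilon\le8C_x\epsilon$.
\end{proof}

\begin{lemma}\label{lem:survive}
For every state $x$ and every $a\in N_x$, we have $\sigma_x\big[V_x(\pi^*)-V_x(a,\pi^*)\big]\le22C_x\epsilon$.
\end{lemma}
\begin{proof}
Every $a\in N_x$ has $D_x(a)\le8C_x\epsilon$; this includes $\hpi_x$, whose score is at most $\epsilon$. By \eqref{eq:good}, $\sigma_x\Delta_x(a)\le2(8C_x+1)\epsilon\le18C_x\epsilon$. Moreover,
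\[
V_x(\pi^*)-V_x(a,\pi^*)\le V_x(\pi^*)-V_x(a,\hpi)\le\big[V_x(\pi^*)-V_x(\hpi)\big]+\Delta_x(a).
\]
Multiply by $\sigma_x$ and apply Lemma~\ref{lem:prop}.
\end{proof}

\paragraph{Completing the proof of Lemma~\ref{lem:key}.}
Part~1 is Lemma~\ref{lem:keep}. A policy $\pi$ as in part~2 is active, so \eqref{eq:pd}, \eqref{eq:cover} and Lemma~\ref{lem:survive} give
\[
\opt-V(\pi)=\sum_xQ^\pi(x_0,x)\big[V_x(\pi^*)-V_x(\pi_x,\pi^*)\big]\le\sum_x\Gamma(x_0,x)\cdot22C_x\epsilon\le22G\epsilon .
\]
It remains to count episodes. Since $j\epsilon^2\le4$, we have $n_j\le24AL/(j\epsilon^2)$. Also $\sum_{j\le J}1/j\le1+\ln J\le L$. So the phase has at most $24HMAL^2/\epsilon^2$ episodes, where $M=O(\log(kH/\delta))$.\qed

\paragraph{The overall algorithm.}
Let $B=HAL^2\ln(kH)$. We show that Algorithm~\ref{alg:all} satisfies
\begin{equation}\label{eq:master}
\mathcal R(T)=O\big(G\sqrt{BT}\big)=O\Big(G\log(AG)\sqrt{HAT\log(kH)}\Big).
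\end{equation}

\begin{algorithm}[ht]
\caption{Overall algorithm (halted as soon as $T$ episodes have been played)}\label{alg:all}
\begin{algorithmic}[1]
\State Let $\epsilon_r=2^{-r}/G$, and let $R\ge0$ be the least integer with $\epsilon_R\le\sqrt{B/T}$.
\State $A_x\gets[A]$ for all $x$.
\For{$r=0,1,\dots,R$}
  \State Run \Alg{} with accuracy $\epsilon_r$ and confidence $\delta_r=4^{r-R-1}$. Set $A_x\gets N_x$ for all $x$.
\EndFor
\State Play any active policy in the remaining episodes.
\end{algorithmic}
\end{algorithm}

If $R=0$ then $G\sqrt{BT}\ge T$, and \eqref{eq:master} is trivial. Otherwise $\frac12\sqrt{B/T}<\epsilon_R\le\sqrt{B/T}$. For the analysis, let all phases run to completion and charge only the first $T$ episodes. By Lemma~\ref{lem:key}, phase $r$ has $T_r=O((R-r+1)B/\epsilon_r^2)$ episodes.

Let $\rho$ be the first phase in which part~1 or part~2 of Lemma~\ref{lem:key} fails, and let $\rho=R+1$ if there is none. Then $\Pr[\rho=r]\le4^{r-R-1}$ for $0\le r\le R+1$, so
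\[
\E[\epsilon_\rho]\le\sum_{r=0}^{R+1}4^{r-R-1}\,2^{R+1-r}\epsilon_{R+1}\le2\epsilon_{R+1}=\epsilon_R .
\]
For $r\le\rho$, every policy that is active after the first $r$ phases is within $44G\epsilon_r$ of optimal. For $r\ge1$ this is part~2 for phase $r-1$, and for $r=0$ it holds because $G\epsilon_0=1$. The active sets never grow, so the bound for $r=\rho$ applies to all episodes after the first $\rho$ phases. Hence
\[
\mathcal R(T)\le44G\Big(\sum_{r=0}^R\epsilon_rT_r+T\,\E[\epsilon_\rho]\Big)=O\Big(\frac{GB}{\epsilon_R}\sum_{s\ge0}\frac{s+1}{2^s}+GT\epsilon_R\Big)=O\big(G\sqrt{BT}\big).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the uniform rule. By \eqref{eq:G}, $G\sqrt A\le90Hk^{3/2}\sqrt\Lambda$ and $\log(AG)=O(H\log(kA))$. Substituting into \eqref{eq:master} gives the regret bound. The sums over $t$ and the maxima over $j$ in Algorithm~\ref{alg:phase} can be updated online, so only one exploration policy is stored at a time. The algorithm therefore keeps $O(kA(H+M))$ numbers, where $M=O(\log(kHT))$, and does polynomial work between consecutive episodes.
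\end{proof}

\subsection{Ordered MDPs with Bandit Feedback}

Following \citet{ZGN26}, an MDP is \emph{ordered} if $k\le H$, the start state is $(k,1)$, and two assumptions hold.

\begin{assumption}\label{as:down}
No transition increases the level.
\end{assumption}

\begin{assumption}\label{as:order}
At each state, the agent knows a total order on the actions along which the probability of keeping the current level is non-decreasing.
\end{assumption}

We call a level $l$ \emph{simple} if the agent knows that all transitions from it lead to level $l$ or $l-1$. Levels $1$ and $2$ are always simple. So the number $h$ of levels that are not simple is at most $k-2$.

\begin{theorem}\label{thm:ordered}
Under fully bandit feedback, there is a polynomial-time algorithm for ordered MDPs with regret
\[
O\Big(k^3H^{5/2}\log^{3/2}(HA)\cdot\Big(\frac{2eH}{k}\Big)^{k-1}\sqrt{A^{h+1}\,T}\Big).
\]
In particular, the bound holds for all ordered MDPs with $A^{k-1}$ in place of $A^{h+1}$.
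\end{theorem}

Only the sampling rule changes. Let $q=k/(H+k)$. At each state independently, with probability $1-q$ the rule takes the largest active action. With probability $q$ it takes the smallest active action if the level is simple, and a uniform active action if it is not. The bias towards the largest action is due to \citet{ZGN26}.

\begin{lemma}\label{lem:cover-ordered}
On ordered MDPs, this rule has the following coverage constants. Let $x=(l,i)$ and $y=(s,i+d)$ with $d\ge1$. If $s>l$ then $\Gamma(x,y)=0$. Otherwise
\[
\Gamma(x,y)=(1-q)^{-d}\,q^{-(l-s)}\,A^{h(s,l)/2},
\]
where $h(s,l)$ is the number of levels in $\{s+1,\dots,l\}$ that are not simple.
\end{lemma}
\begin{proof}
The case $s>l$ follows from Assumption~\ref{as:down}. Let $s\le l$, put $\lambda=(1-q)^dq^{l-s}$, and fix an active policy $\pi$. Let $\mathcal P$ be the set of paths from $x$ to $y$ with non-increasing levels. Such a path corresponds to $d$ non-negative integers with sum $l-s$. A sequence of $d$ independent geometric variables, each equal to $g\ge0$ with probability $(1-q)q^g$, matches any given such path with probability $\lambda$. Hence $|\mathcal P|\le1/\lambda$.

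For $\tau\in\mathcal P$, let $w(\tau)$ be the probability that $\pi$ follows $\tau$ from $x$. Let $E_\tau$ be the event that, at each of the first $d$ states $z$ of $\tau$, the action $\eta_z$ is
\begin{itemize}
\item the largest active action, if $\tau$ keeps its level at $z$;
\item the smallest active action, if $\tau$ leaves a simple level at $z$;
\item $\pi_z$, if $\tau$ leaves any other level at $z$.
\end{itemize}
On $E_\tau$, each step of $\tau$ is at least as likely under $\eta$ as under $\pi$. This follows from Assumption~\ref{as:order}, because at a simple level the probability of descending by one is the complement of the probability of staying. Thus $Q^\eta(x,y)\ge\sum_\tau w(\tau)\one\{E_\tau\}$.

The path leaves each level in $\{s+1,\dots,l\}$ at most once, so $\Pr[E_\tau]\ge\lambda A^{-h(s,l)}$. Dropping the cross terms and then using Cauchy--Schwarz,
\[
\sigma(x,y)^2\ge\lambda A^{-h(s,l)}\sum_{\tau\in\mathcal P}w(\tau)^2\ge\frac{\lambda A^{-h(s,l)}}{|\mathcal P|}\,Q^\pi(x,y)^2\ge\lambda^2A^{-h(s,l)}\,Q^\pi(x,y)^2 .\qedhere
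\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
For all $x\preceq y$, Lemma~\ref{lem:cover-ordered} and $k\le H$ give
\[
\Gamma(x_0,x)\,\Gamma(x,y)\le\Big(1+\frac kH\Big)^H\Big(1+\frac Hk\Big)^{k-1}A^{h/2}\le e\Big(\frac{2eH}k\Big)^{k-1}A^{h/2}.
\]
So $G=O(k^2H^2(2eH/k)^{k-1}A^{h/2})$ and $\log(AG)=O(k\log(HA))$. Now apply \eqref{eq:master}.
\end{proof}

\subsection{Applications}

\citet{ZGN26} model the following two problems as ordered MDPs. We write $\kappa<H$ for the number of items, to distinguish it from the number of levels, and scale the total reward to $[0,1]$.

\paragraph{Multi-item prophet inequality.}
Independent values $X_1,\dots,X_H$ arrive in order, and at most $\kappa$ of them may be accepted. The level records the remaining capacity, so there are $\kappa+1$ levels. An action is one of $A$ known thresholds for accepting the current value. A higher threshold makes acceptance less likely, which gives Assumption~\ref{as:order}.

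\paragraph{Sequential posted pricing.}
A seller with $\kappa$ units meets $H$ buyers with independent values, and offers each one of $A$ known prices. The level records the remaining stock. A higher price makes a sale less likely.

\medskip
In both problems a step uses at most one unit, so every level is simple and $h=0$. Theorem~\ref{thm:ordered} gives regret
\[
O\Big(\kappa^3H^{5/2}\log^{3/2}(HA)\cdot(2eH/\kappa)^{\kappa}\sqrt{AT}\Big).
\]
For fixed $\kappa$ this is $\widetilde O(H^{\kappa+5/2}\sqrt{AT})$, compared with $\widetilde O(H^{2\kappa+1/2}A^{\kappa-1/2}\sqrt T)$ in \citet{ZGN26}. The gain is for $\kappa\ge2$. For a single item, the earlier bounds, including those of \citet{GKSW24} and \citet{SW24}, have a better dependence on $H$.

\section{Lower Bounds}\label{sec:lb}

We first show that Theorem~\ref{thm:main} is optimal up to its polynomial factor.

\begin{theorem}\label{thm:lb}
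Let $H,k,A\ge2$ and $T\ge1$. For every algorithm with fully bandit feedback, there is an MDP with these parameters on which the regret is at least $\frac1{46}\min\{T,\sqrt{\Lambda T}\}$.
\end{theorem}

In the instances of \citet{ZGN26}, transitions are deterministic, and a policy receives either the whole signal or none of it. In ours, random transitions dilute the signal of a partly correct policy. The information gained is quadratic in the signal, which leads again to a second moment. The following form of the argument of \citet{ACFS02} makes this precise.

\begin{lemma}\label{lem:info}
Let $\theta$ be a random element of a finite set, and let $F_\theta$ map policies to $[-\frac1A,1-\frac1A]$. Suppose that
\begin{enumerate}
\item $\max_\pi F_\theta(\pi)=1-\frac1A$ for every $\theta$;
\item for every fixed $\pi$, the variable $F_\theta(\pi)$ has mean zero and second moment at most $v$.
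\end{enumerate}
Put $\epsilon=\frac18\min\{1,1/\sqrt{vT}\}$. Let $\mathcal M_\theta$ be an MDP in which the total reward of each policy $\pi$ has distribution $\Bern(\frac12+\epsilon F_\theta(\pi))$. Then every algorithm has regret at least $\frac1{32}\min\{T,\sqrt{T/v}\}$ on some $\mathcal M_\theta$.
\end{lemma}
\begin{proof}
Let $P_\theta$ be the law of the sequence of policies and rewards in $\mathcal M_\theta$. Let $P_0$ be its law when all rewards are independent $\Bern(\frac12)$ variables. We write $\E_\theta$ for the average over $\theta$. For $|u|\le\frac14$,
\[
\KL\big(\Bern(\tfrac12),\Bern(\tfrac12+u)\big)=-\tfrac12\ln(1-4u^2)\le4u^2 .
\]
The chain rule for KL divergence \citep[Lemma 15.1]{LS20} therefore gives
\[
\KL(P_0,P_\theta)\le4\epsilon^2\sum_{t=1}^T\E_{P_0}\big[F_\theta(\pi^t)^2\big].
\]
Since $P_0$ does not depend on $\theta$, condition~2 yields $\E_\theta\KL(P_0,P_\theta)\le4\epsilon^2vT\le\frac1{16}$.

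Let $\bar F_\theta=\frac1T\sum_tF_\theta(\pi^t)$. It takes values in an interval of length one, and $\E_\theta\E_{P_0}[\bar F_\theta]=0$ by condition~2. By the inequalities of Pinsker and Jensen,
\[
\E_\theta\E_{P_\theta}[\bar F_\theta]\le\E_\theta\sqrt{\tfrac12\KL(P_0,P_\theta)}\le\sqrt{1/32}\le\tfrac14 .
\]
By condition~1, the regret averaged over $\theta$ is at least $\epsilon T(1-\frac1A-\frac14)\ge\epsilon T/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Call the start state \emph{live}. In each later stage, call $k-1$ of the states live and the remaining state \emph{dead}. Each live state $x$ has a key $\theta_x\in[A]$, and the keys are independent and uniform. The MDP $\mathcal M_\theta$ is as follows.
\begin{itemize}
\item At a live state before stage $H$, the key leads to a uniformly random live state of the next stage. All other actions lead to the dead state.
\item At a dead state before stage $H$, every action leads to the next dead state.
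\item Rewards are paid only in stage $H$. Action $a$ at a live state $x$ pays $\Bern\big(\frac12+\epsilon(\one\{a=\theta_x\}-\frac1A)\big)$. The dead state pays $\Bern(\frac12)$.
\end{itemize}
Fix a policy $\pi$, and let $f_i$ be the fraction of live states in stage $i$ at which $\pi$ plays the key. A run that is live in stage $i$ is uniformly distributed over the live states of that stage. So the total reward is $\Bern(\frac12+\epsilon F_\theta(\pi))$ with
\[
F_\theta(\pi)=f_1f_2\cdots f_{H-1}\Big(f_H-\frac1A\Big).
\]
Playing all keys gives $1-\frac1A$, which is condition~1 of Lemma~\ref{lem:info}.

As functions of $\theta$, the $f_i$ are independent. By \eqref{eq:U}, $\E[f_1^2]=1/A$ and $\E[f_i^2]=1/\beta$ for $1<i<H$. The last factor has mean zero and variance $\frac{A-1}{(k-1)A^2}\le\frac2{kA}$. So condition~2 holds with
\[
v=\frac1A\cdot\frac1{\beta^{H-2}}\cdot\frac2{kA}=\frac2\Lambda .
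\]
The theorem follows from Lemma~\ref{lem:info} and $32\sqrt2<46$.
\end{proof}

We turn to ordered MDPs. The next bound is within a factor $2^{O(k)}H^{7/2}\log^{3/2}(HA)$ of the smaller of $T$ and the bound in Theorem~\ref{thm:ordered}.

\begin{theorem}\label{thm:lb-ordered}
Let $k\ge3$, $H\ge2k$, $A\ge2$ and $T\ge1$. For every algorithm with fully bandit feedback, there is an ordered MDP with these parameters on which the regret is at least
\[
\frac1{32}\min\Big\{T,\ \Big(\frac H{14k}\Big)^{k-2}\sqrt{A^{k-1}\,T}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $n=\lfloor H/(2k)\rfloor\ge H/(4k)$. Divide the first $2n(k-2)<H$ stages into $k-2$ consecutive blocks of length $2n$. We call action $A$ \emph{waiting}.

In block $c\in[k-2]$, consider the $2n$ states of level $l=k+1-c$, and group them into $n$ consecutive pairs. In each pair, a fair coin makes one state a \emph{door} and the other a \emph{trap}. Each door has a uniform key in $[A-1]$. The state $(2,H)$ has a uniform key $\theta_H\in[A]$. All these choices are independent, and together they form $\theta$. The MDP $\mathcal M_\theta$ is as follows.
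\begin{itemize}
\item At a trap, waiting keeps the level. Every other action leads to level $1$.
\item At the door of the $t$th pair, every action keeps the level with probability $1-\frac1{n-t+1}$. Otherwise the run moves to level $l-1$ if the action is the key, and to level $1$ if it is not.
\item At all other states before stage $H$, every action keeps the level.
\item Rewards are paid only in stage $H$. Action $a$ at $(2,H)$ pays $\Bern\big(\frac12+\epsilon(\one\{a=\theta_H\}-\frac1A)\big)$. All other states of that stage pay $\Bern(\frac12)$.
\end{itemize}
Assumptions~\ref{as:down} and~\ref{as:order} hold for every $\theta$, with the order $1<2<\dots<A$ at every state.

Fix a policy $\pi$. Let $f_c$ be the probability that a run entering block $c$ at level $k+1-c$ leaves it at level $k-c$. A run reaches $(2,H)$ exactly when it does so in every block. So the total reward is $\Bern(\frac12+\epsilon F_\theta(\pi))$ with
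\[
F_\theta(\pi)=f_1\cdots f_{k-2}\Big(\one\{\pi_{(2,H)}=\theta_H\}-\frac1A\Big).
\]
If $\pi$ waits at all earlier traps of the block, such a run leaves its level at the $t$th door with probability
\[
\frac1{n-t+1}\prod_{s<t}\Big(1-\frac1{n-s+1}\Big)=\frac1n .
\]
Thus $nf_c$ is the number of doors in block $c$ at which $\pi$ plays the key, having waited at all earlier traps of the block. The policy that plays all keys and waits at all traps has $f_c=1$ for every $c$. This gives condition~1 of Lemma~\ref{lem:info}.

For condition~2, let $t_1<t_2<\cdots$ be the pairs of block $c$ that contain a state where $\pi$ does not wait. This list does not depend on $\theta$, and only these pairs can contribute to $f_c$. Let $I_u$ indicate that $\pi$ waits at the traps of pairs $t_1,\dots,t_{u-1}$ and plays the key at the door of pair $t_u$. Then $nf_c\le\sum_uI_u$. In each listed pair, $\pi$ waits at the trap with probability at most $\frac12$. By independence, $\E[I_u]\le2^{-(u-1)}/(A-1)$. Using $I_uI_{u'}\le I_{\max\{u,u'\}}$,
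\[
\E[f_c^2]\le\frac1{n^2}\sum_{u\ge1}\frac{(2u-1)\,2^{-(u-1)}}{A-1}=\frac6{(A-1)n^2}\le\frac{12}{An^2}\le\frac1A\Big(\frac{14k}H\Big)^2 .
\]
The factors of $F_\theta(\pi)$ are independent, and the last has mean zero and variance at most $1/A$. So condition~2 holds with $v=(14k/H)^{2(k-2)}A^{-(k-1)}$, and Lemma~\ref{lem:info} completes the proof.
\end{proof}

\end{document}
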